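# The Exact Sample Complexity of Learning Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Procaccia, Zohar, Peleg and Rosenschein proved that scoring rules are efficiently PAC-learnable, and later work in learning theory gives the required number of examples up to a constant factor. We determine this number exactly. With $m$ alternatives, accuracy $\epsilon$ and confidence $\delta$, let $s^*$ be the least $s$ such that $\Pr[\mathrm{Bin}(s,\epsilon)<m-2]\le\delta$. A polynomial-time algorithm learns a scoring rule from $s^*$ examples, for any number of voters. If there are enough voters, no algorithm does so from $s^*-1$ examples. We also show that $(1-o(1))s^*$ examples are necessary with just five voters when $m$ and $1/\epsilon$ grow, and for learners that may output an arbitrary voting rule when the numbers of voters and alternatives grow. Finally, the generalized dimension of the class is exactly $m-2$, and returning an arbitrary consistent rule can cost a factor of order $\log(m/\epsilon)$.

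**keywords:** Computational social choice, Computational learning theory, Sample complexity

## 1 Introduction

A voting rule receives the rankings that $n$ voters give to $m$ alternatives, and names a winner. One way to specify a rule is to supply elections together with their desired winners. This paper asks how many such examples are needed.

**Scoring Rules.** A scoring rule is given by numbers $\alpha_1\ge\dots\ge\alpha_m\ge0$. An alternative earns $\alpha_l$ points whenever it is ranked in place $l$, and the highest total wins. Plurality, Borda and Veto have this form. We write $\mathcal S^n_m$ for the class of scoring rules, and assume throughout that $m\ge3$.

**Motivation and Setting.** In the model of Procaccia et al. [12], a designer labels random preference profiles according to an unknown scoring rule. The learner must return a scoring rule that, with probability at least $1-\delta$, has error at most $\epsilon$. Every example costs the designer a decision, so the quantity of interest is the least number of examples that suffices. We denote it by $s^n_m(\epsilon,\delta)$.

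The main theorem of [12] states that $\mathcal S^n_m$ is efficiently learnable. Its proof solves a linear program and bounds the generalized dimension of the class, which is shown to lie between $m-3$ and $m$. With the usual encoding of profiles, this gives $O((nm^2\log m+\log(1/\delta))/\epsilon)$ examples.

**Our results.** For $\epsilon,\delta\in(0,1)$, define
$$s^*=s^*(m,\epsilon,\delta)=\min\Big\{s:\ \sum_{i=0}^{m-3}\binom si\epsilon^i(1-\epsilon)^{s-i}\le\delta\Big\}.$$

**Theorem 3.1.** *Let $m\ge3$ and $\epsilon,\delta\in(0,1)$.*

1. *For every $n$, the class $\mathcal S^n_m$ is learnable in polynomial time from $s^*$ examples.*
2. *For every sufficiently large $n$, $s^n_m(\epsilon,\delta)=s^*$.*
3. *If $\epsilon,\delta\le1/3$ and $n\ge72(ms^*)^4$, then $s^n_m(\epsilon,\delta)\ge s^*-1$.*

For instance, with ten alternatives and $\epsilon=\delta=0.05$, 260 examples suffice for every electorate, and 259 do not. The algorithm is not told $\epsilon$ or $\delta$. The lower bounds hold for randomized learners with unlimited running time.

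The proof of the lower bound uses many voters, and it uses the requirement that the output be a scoring rule. We show that either can be dispensed with at a vanishing relative cost. Uniformly in $\delta\le1/3$, at least $(1-o(1))s^*$ examples are necessary:

- for every $n\ge5$, as $m\to\infty$ and $\epsilon\to0$ (Theorem 4.1);
- for learners that may output any voting rule, as $\min(n,m)\to\infty$, uniformly in $\epsilon\le1/3$ (Theorem 4.2).

We also revisit the two ingredients of the original proof. The generalized dimension is exactly $m-2$ for all $n\ge3$ (Theorem 5.1). An algorithm that returns an arbitrary consistent rule, as that of [12] does, may need $\Omega((m/\epsilon)\log(m/\epsilon))$ examples (Theorem 5.2).

**Related Work.** Apart from tie-breaking, scoring rules are multiclass linear predictors. The compression scheme of Daniely and Shalev-Shwartz [7] learns such predictors efficiently from $O((m\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples. Bousquet et al. [2] removed the factor $\log(1/\epsilon)$ for stable compression schemes. Pabbaraju [11] recently determined the sample complexity of every multiclass problem up to a constant factor, for learners with unrestricted output. These results give the order of growth $(m+\log(1/\delta))/\epsilon$, but not its leading constant.

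The closest work comes from optimization. Campi and Garatti [4] bounded the risk of the solution of a random convex program by a binomial tail, and showed that the solutions of certain programs attain the bound. Part 1 of Theorem 3.1 is an application of their theorem, after a reduction that handles ties. Fatemi et al. [10] applied the same theorem to inverse optimization. They also proved lower bounds, including a minimax bound and an instance on which the tail is attained. Their hard instances are built for the purpose from general inverse optimization problems. Our main contribution is the lower bounds for the given finite class $\mathcal S^n_m$, in which every hard instance must consist of elections with $n$ voters.

Within social choice, Boutilier et al. [3] and Caragiannis et al. [5] fit scoring rules to data under other objectives. Caragiannis and Fehrs [6] and Xia [14] study the learnability of multiwinner rules.

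**Structure of the Paper.** Section 2 fixes the model. Section 3 proves the exact bound. Section 4 treats few voters and unrestricted output. Section 5 concerns the dimension and consistent algorithms. Section 6 describes what remains open.

## 2 Preliminaries

The alternatives are $x_1,\dots,x_m$, and we put $d=m-2$. For a profile $P$, let $\sigma_j\in\mathbb Z^{m-1}$ be the vector whose $l$'th coordinate counts the voters who rank $x_j$ in their top $l$ places. The *gaps* of a scoring vector are $\beta_l=\alpha_l-\alpha_{l+1}\ge0$. We may assume $\alpha_m=0$, so that the score of $x_j$ is $\sigma_j\cdot\beta$, and we denote the rule by $f_\beta$.

Ties are broken as in [12]: by the number of first places, then of second places, and so on, and finally by smallest index. Equivalently, the lexicographically largest $\sigma_j$ is preferred. Every scoring rule elects $x_1$ on the *unanimous profile*, in which all voters vote $x_1\succ\dots\succ x_m$. Let
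$$\Delta=\Big\{\beta\in\mathbb R^{m-1}:\ \beta\ge0,\ \sum_l\beta_l=1\Big\}.$$
We regard $\Delta$ as a subset of $\mathbb R^d$ through its first $d$ coordinates.

A learner receives $s$ profiles drawn independently from an unknown distribution $D$, labeled by an unknown target $f^*\in\mathcal S^n_m$. The error of its output $f$ is $\mathrm{err}(f)=\Pr_{P\sim D}[f(P)\ne f^*(P)]$. The learner *fails* if $\mathrm{err}(f)>\epsilon$.

**Definition 2.1.** The *sample complexity* $s^n_m(\epsilon,\delta)$ is the least $s$ for which some learner, possibly randomized, with outputs in $\mathcal S^n_m$ fails with probability at most $\delta$ for all $D$ and $f^*$. If the output may be any voting rule, we write $\bar s^n_m(\epsilon,\delta)$.

Clearly $\bar s^n_m\le s^n_m$. A learner can discard examples, so a lower bound on the failure probability for one sample size applies to all smaller sizes. By averaging, it is enough to prove such a bound for a random pair $(f^*,D)$.

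**Definition 2.2.** A set of profiles is *shattered* if each profile can be assigned two distinct alternatives so that every way of choosing one of the two at each profile is realized by a rule in $\mathcal S^n_m$. The *generalized (Natarajan) dimension* $D_G(\mathcal S^n_m)$ is the largest size of a shattered set.

Write $B_k(s,p)=\Pr[\mathrm{Bin}(s,p)<k]$. Thus $s^*$ is the least $s$ with $B_d(s,\epsilon)\le\delta$.

**Theorem 2.3** (Campi and Garatti [4]). *Let $X\subseteq\mathbb R^d$ be closed and convex, let $\{K_z\}$ be a finite family of closed convex sets, and fix a linear objective. Suppose that the intersection of $X$ with any subfamily has nonempty interior and a unique minimizer. Draw $z_1,\dots,z_s$ independently from any distribution, and let $\hat x$ be the minimizer over $X\cap\bigcap_iK_{z_i}$. Then, for a fresh draw $z$,*
$$\Pr\big[\Pr\nolimits_z[\hat x\notin K_z]>\epsilon\big]\le B_d(s,\epsilon).$$

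We need two facts about binomial tails. First,
$$\frac{(1-\delta)d}{\epsilon}\le s^*\le\frac2\epsilon\Big(d+\ln\frac1\delta\Big).\tag{1}$$
The left side is Markov's inequality. The right side follows from $B_d(s,\epsilon)\le2^{d-1}\mathbb E\,2^{-\mathrm{Bin}(s,\epsilon)}\le2^{d-1}e^{-\epsilon s/2}$. In particular, $s^*\ge2d$ when $\epsilon,\delta\le1/3$.

Second, $B_d(s,\epsilon)$ is the probability that a sum of $d$ independent geometric variables exceeds $s$. This sum has a log-concave distribution, so its tail is log-concave in $s$. Since $B_d(0,\epsilon)=1$,
$$B_d(s,\epsilon)\ge B_d(t,\epsilon)^{s/t}\qquad(0\le s\le t,\ t\ge1).\tag{2}$$

## 3 Sample Complexity of Scoring Rules

This section proves our main result.

**Theorem 3.1.** *Let $m\ge3$ and $\epsilon,\delta\in(0,1)$.*

1. *For every $n$, the class $\mathcal S^n_m$ is learnable in polynomial time from $s^*$ examples.*
2. *For every sufficiently large $n$, $s^n_m(\epsilon,\delta)=s^*$.*
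3. *If $\epsilon,\delta\le1/3$ and $n\ge72(ms^*)^4$, then $s^n_m(\epsilon,\delta)\ge s^*-1$.*

### 3.1 An Optimal Algorithm for $\mathcal S^n_m$

We first eliminate ties. Let $\tau=(mn)^{-m}$.

**Lemma 3.2.** *Every $f\in\mathcal S^n_m$ equals $f_\beta$ for some $\beta\in\Delta$ with positive coordinates and the following property: if $f(P)=x_j$ and $\sigma_i\neq\sigma_j$ in $P$, then $(\sigma_j-\sigma_i)\cdot\beta>\tau$.*

*Proof.* Let $f=f_{\beta^0}$. Let $Z$ consist of the nonzero $z\in\{-n,\dots,n\}^{m-1}$ for which either $z\cdot\beta^0>0$, or $z\cdot\beta^0=0$ and the first nonzero coordinate of $z$ is positive. Then $Z$ contains the unit vectors, and it contains every difference $\sigma_j-\sigma_i$ in the statement.

For small $t>0$, the vector $\beta^0+(t,t^2,\dots,t^{m-1})$ has positive inner product with every member of $Z$. Hence the polyhedron $\{y:z\cdot y\ge1\text{ for all }z\in Z\}$ is nonempty. It lies in the positive orthant, so it has a vertex $y$. By Cramer's rule each $y_l$ is at most $(m-1)!\,n^{m-1}$, so $\sum_ly_l<1/\tau$.

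The vector $\beta=y/\sum_ly_l$ satisfies the required inequalities. Under $\beta$, the alternatives with maximal score are exactly those with $\sigma_i=\sigma_j$. Among these $x_j$ has the smallest index, because $f$ elects it. Thus $f_\beta=f$. □

For an example $(P,x_j)$, define the polytope
$$K(P,x_j)=\{\beta\in\Delta:\ (\sigma_j-\sigma_i)\cdot\beta\ge\tau\text{ whenever }\sigma_i\ne\sigma_j\}.$$

**Algorithm 1.** Intersect $\Delta$ with the polytopes of all training examples. Return $f_{\hat\beta}$, where $\hat\beta$ is the lexicographically smallest point of the intersection.

The point $\hat\beta$ is found by $d$ successive linear programs, and $\tau$ has $O(m\log(mn))$ bits. The running time is therefore polynomial in $n$, $m$ and $s$.

**Proposition 3.3.** *Given $s$ examples, Algorithm 1 fails with probability at most $B_d(s,\epsilon)$.*

*Proof.* We apply Theorem 2.3 to $\Delta$ and the finitely many sets $K(P,f^*(P))$. The vector that Lemma 3.2 assigns to $f^*$ is interior to all of them. Only finitely many polytopes arise as intersections. Hence, for one sufficiently small $t>0$, the objective $\sum_{l\le d}t^l\beta_l$ is uniquely minimized on each of them at its lexicographically smallest point. Finally, if $\hat\beta\in K(P,f^*(P))$, then $f_{\hat\beta}(P)=f^*(P)$, as in the last paragraph of the preceding proof. □

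### 3.2 Lower Bound for the Sample Complexity of $\mathcal S^n_m$

With three alternatives, an election can confine the gap vector to a thin slab: $x_1$ wins inside the slab, and the other two win on its two sides. Fewer than $d$ slabs leave a direction undetermined, and a rule that is wrong in that direction misses almost every new slab. As in Ehrenfeucht et al. [9], we give the informative examples total probability of order $\epsilon$.

The next lemma turns linear functions into elections.

**Lemma 3.4.** *Let $u_1,\dots,u_m\in\{-U,\dots,U\}^{m-1}$ sum to zero, and let $n\ge2mU$. There is a profile in which, for every $\beta\in\Delta$, the score of $x_j$ is $c(\beta)+u_j\cdot\beta+e_j(\beta)$, where $c$ does not depend on $j$ and $0\le e_j\le e_1<m$.*

*Proof.* Put $w=\lfloor n/m\rfloor$ and $u_{j,0}=u_{j,m}=0$. The $m\times m$ matrix with entries $w+u_{j,l}-u_{j,l-1}$ is nonnegative and integral, and all its rows and columns sum to $mw$. By the Birkhoff–König theorem it is a sum of $mw$ permutation matrices. Take these as votes. They place $x_j$ in the top $l$ exactly $lw+u_{j,l}$ times. The remaining voters, fewer than $m$, vote $x_1\succ\dots\succ x_m$. They contribute the terms $e_j$, which satisfy the bound because $\alpha_1=1$. □

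**Proposition 3.5.** *Let $0<\eta\le1-\epsilon$ and $n\ge18m^4/\eta^2$. For every learner that outputs a scoring rule from $s$ examples, there are a target and a distribution on which it fails with probability at least*
$$(1-\eta)\,B_d\Big(s,\frac{\epsilon}{1-\eta}\Big).$$

*Proof.* Let $\epsilon'=\epsilon/(1-\eta)$, $\rho=\eta/(2d^2)$ and $R=\lceil8m^3/\eta^2\rceil$. Draw $\theta$ uniformly from $[0,1/d]^d$. The target has gap vector $\beta=(\theta,1-\sum_l\theta_l)$.

For $v\in\{1,\dots,R\}^d$ and $c\in\{0,\dots,R\}$, let $h=(v_1-c,\dots,v_d-c,-c)$, so that $h\cdot\beta=v\cdot\theta-c$. Fix a profile $P_{v,c}$ given by Lemma 3.4 for
$$u_1=\mathbf 1,\qquad u_2=h,\qquad u_3=-h-\mathbf 1,\qquad u_j=0\quad(j>3).$$
This is possible because $n\ge2m(R+1)$.

With probability $1-\epsilon'$, the distribution returns the unanimous profile. Otherwise it draws $v$ uniformly and returns $P_{v,c}$ with $c=\lfloor v\cdot\theta\rfloor$. In that case $0\le h\cdot\beta<1$, so the target elects $x_1$.

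Represent the learner's output by $\hat\beta\in\Delta$, using Lemma 3.2, and let $\hat\theta$ be its first $d$ coordinates. We claim that the learner fails whenever $\|\hat\theta-\theta\|_\infty>\rho$. If the output elects $x_1$ on $P_{v,c}$, comparison with $x_2$ and $x_3$ gives $-m-2<v\cdot\hat\theta-c<m+1$. Therefore
$$|v\cdot(\hat\theta-\theta)|<m+3\le2m.\tag{3}$$
Choose $l$ with $|\hat\theta_l-\theta_l|>\rho$, and fix the other coordinates of $v$. At most $4m/\rho+1<\eta R$ values of $v_l$ satisfy (3). So the error exceeds $\epsilon'(1-\eta)=\epsilon$, as claimed.

Now condition on the learner's coins, on which draws return the unanimous profile, and on the vectors $v$ of the other draws. All of these are independent of $\theta$. With probability $B_d(s,\epsilon')$ there are fewer than $d$ such vectors. In that case choose $w$ orthogonal to all of them, with $\|w\|_\infty=1$.

As $\theta$ moves in the cube along a line $y+tw$, the training set does not change, and neither does $\hat\theta$. The points of the line with $\|\hat\theta-\theta\|_\infty\le\rho$ therefore lie in an interval of values of $t$ of length at most $2\rho$. These lines enter the cube through at most $d$ facets, each of area $d^{1-d}$. On a facet normal to coordinate $l$, the map $(y,t)\mapsto y+tw$ has Jacobian $|w_l|\le1$. The conditional probability that $\|\hat\theta-\theta\|_\infty\le\rho$ is thus at most
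$$\frac{d\cdot d^{1-d}\cdot2\rho}{d^{-d}}=\eta.\qquad□$$

*Proof of Theorem 3.1.* Part 1 follows from Proposition 3.3.

For part 2, we have $B_d(s^*-1,\epsilon)>\delta$. By continuity, some $\eta>0$ satisfies $(1-\eta)B_d(s^*-1,\epsilon/(1-\eta))>\delta$. Proposition 3.5 then rules out $s^*-1$ examples for all $n\ge18m^4/\eta^2$.

For part 3, let $s=s^*-2$, $\eta=1/(2(s^*)^2)$ and $\epsilon'=\epsilon/(1-\eta)$. We have
$$\delta<B_d(s+1,\epsilon)\le\frac{B_d(s^*,\epsilon)}{1-\epsilon}\le\frac12.$$
By (2), $B_d(s,\epsilon)\ge B_d(s+1,\epsilon)^{1-1/(s+1)}>2^{1/s^*}\delta$. Since $\epsilon'\ge\epsilon$ and $1-\epsilon'\ge(1-\eta)(1-\epsilon)$, comparing the binomial sums term by term gives
$$(1-\eta)B_d(s,\epsilon')\ge(1-\eta)^{s^*}B_d(s,\epsilon)\ge4^{-\eta s^*}B_d(s,\epsilon)>\delta.$$
Proposition 3.5 applies, since $18m^4/\eta^2=72(ms^*)^4$. □

## 4 Few Voters and Unrestricted Learners

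We now show that $s^*$ remains asymptotically optimal in two settings that are more favorable to the learner.

**Theorem 4.1.** *For every $\gamma>0$ there are $m_0$ and $\epsilon_0>0$ such that $s^n_m(\epsilon,\delta)\ge(1-\gamma)s^*$ for all $n\ge5$, $m\ge m_0$, $\epsilon\le\epsilon_0$ and $\delta\le1/3$.*

**Theorem 4.2.** *For every $\gamma>0$ there is $m_0$, polynomial in $1/\gamma$, such that $\bar s^n_m(\epsilon,\delta)\ge(1-\gamma)s^*$ for all $n,m\ge m_0$ and $\epsilon,\delta\le1/3$.*

It suffices to prove both theorems with $1-5\gamma$ in place of $1-\gamma$, for $\gamma$ below a small absolute constant. Throughout this section $\epsilon,\delta\le1/3$, $d\ge\gamma^{-4}$, and
$$\eta=\gamma^3,\qquad\epsilon'=\frac{\epsilon}{1-\eta},\qquad s=\lfloor(1-5\gamma)s^*\rfloor.$$
By (1), $s\ge d$. Both constructions will force a learner with $s$ examples to fail with probability at least $(1-\eta)B_{(1-\gamma)d}(s,\epsilon')$. The following lemma shows that this is enough.

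**Lemma 4.3.** $(1-\eta)B_{(1-\gamma)d}(s,\epsilon')>\delta$.

*Proof.* Let $t=\lfloor(1-\gamma)(s^*-1)\rfloor$. Then $s\le(1-3\gamma)t$, and (2) gives $B_d(t,\epsilon)\ge\delta^{1-\gamma}$. Consider $t$ independent trials with success probability $\epsilon$, and let $X$ count the successes among the first $s$. Given any total number of successes below $d$, the variable $X$ is hypergeometric, with mean and variance at most $(1-3\gamma)d$. By Chebyshev's inequality,
$$\Pr[X<(1-2\gamma)d]\ge(1-\gamma^2)\delta^{1-\gamma}.$$

Let $Y\sim\mathrm{Bin}(s,2\eta\epsilon)$ be independent of $X$. Since $\epsilon+(1-\epsilon)2\eta\epsilon\ge\epsilon'$, the sum $X+Y$ stochastically dominates $\mathrm{Bin}(s,\epsilon')$.

The first $\min(s,\lceil2d/\epsilon\rceil)$ trials of $Y$ have at most $6\eta d$ successes in expectation. So they have at most $\gamma d$ successes with probability at least $1-6\gamma^2$. By (1), at most $(2/\epsilon)\ln(1/\delta)$ trials remain, and with probability at least $\delta^{8\eta}$ none of these succeeds. Hence
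$$(1-\eta)B_{(1-\gamma)d}(s,\epsilon')\ge(1-8\gamma^2)\,\delta^{1-\gamma+8\eta}\ge(1-8\gamma^2)\,3^{\gamma/2}\,\delta>\delta.\qquad□$$

### 4.1 Five Voters

A few voters cannot produce the large coefficients of Section 3.2. Instead, we set aside a small fraction of the places as a ruler, and compare the other gaps with it.

*Proof of Theorem 4.1.* Let
$$C=\ln(3/\eta^2),\qquad T=\lceil3C/\eta^2\rceil,\qquad q=\lceil3/\eta^2\rceil,\qquad M=q^T,\qquad p=C\epsilon'.$$
Let $F=\{M+6,\dots,m-13\}$ and $k=|F|$. Choose $\epsilon_0$ and $m_0$ so that $p\le1$ and $k\ge(1-\gamma)d$.

*The target.* The gaps $\beta_l$ with $l\in F$ are independent and uniform on $[1,M+1]$. We take $\beta_1=\beta_2=0$, and $\beta_3$ so large that $\alpha_1>n\alpha_4$. All other gaps equal 1. For any scoring vector write $r(a)=\alpha_4-\alpha_{4+a}$. The target has $r(a)=a$ for $1\le a\le M+1$.

*The profiles.* For $l\in F$ and integers $1\le a<b\le M+1$, the first four voters of the profile $Q(l,a,b)$ use the following places.

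| | voter 1 | voter 2 | voter 3 | voter 4 |
|---|---|---|---|---|
| $x_1$ | $l$ | $l+1$ | $4$ | $4+a$ |
| $x_2$ | $4+a$ | $l$ | $l$ | $4+b$ |
| $x_3$ | $l+1$ | $4$ | $l+1$ | $4$ |

The top three places of these four votes are filled by twelve distinct further alternatives. Each of the twelve is in the bottom twelve places of every other vote. The remaining $n-4\ge1$ votes begin with $x_2\succ x_3\succ x_1$. The other places are filled in a fixed arbitrary way.

The first four voters give $x_2$ a lead of $\beta_l-r(b)$ over $x_1$, and give $x_3$ a lead of $r(a)-\beta_l$. Under the target, the remaining voters treat these three alternatives equally. Moreover, $x_1$ beats each of the twelve, because it has at least one top-three place and never appears in the bottom twelve. It beats all the rest because $\alpha_1>n\alpha_4$. So the target elects $x_1$ whenever $a<\beta_l<b$.

Represent the learner's output by positive gaps $\hat\beta$, using Lemma 3.2, and let $\hat r$ be the corresponding increasing function. Under the output, the last $n-4$ voters strictly favor $x_2$ and $x_3$ over $x_1$. It can therefore elect $x_1$ on $Q(l,a,b)$ only if
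$$\hat r(a)<\hat\beta_l<\hat r(b).$$
In that case we say that $[a,b]$ is *accepted* at $l$. An interval that contains an accepted interval is accepted. Two intervals with disjoint interiors cannot both be accepted.

*The distribution.* Divide $[1,M+1]$ into $q^t$ equal intervals *of depth $t$*, for $0\le t\le T$. With probability $1-p$, return the unanimous profile. Otherwise draw $(l,t)$ uniformly from $F\times\{1,\dots,T\}$, and return $Q(l,a,b)$, where $[a,b]$ is the interval of depth $t$ containing $\beta_l$. Almost surely, the target elects $x_1$ on all these profiles.

*The error.* Let $t_l$ be the greatest depth drawn together with $l$ in the training set, or 0 if there is none. The pairs $(l,t)$ with $t>t_l$ have total probability $Z_l=g(T-t_l)$, where $g=p/(kT)$.

Given the draws, the training set and the learner's coins, $\beta_l$ is uniform on its interval of depth $t_l$. If $t_l<T$, its interval of depth $t_l+1$ is thus accepted with probability at most $1/q$. If that interval is not accepted, the output errs on every pair $(l,t)$ with $t>t_l$. Hence
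$$\mathrm{err}\ge\sum_{l\in F}\xi_lZ_l,\qquad\text{where }\xi_l\in\{0,1\}\text{ and }\Pr[\xi_l=0\mid Z]\le1/q.\tag{4}$$

For multiples $z_l$ of $g$ in $[0,p/k]$, we have $\Pr[Z_l\ge z_l\text{ for all }l]=(1-\sum_lz_l)^s$. The first $k$ spacings $(Y_l)$ of $s$ uniform points in $[0,1]$ satisfy the same formula [13]; recall that $k\le d\le s$. So we may couple the two vectors in such a way that
$$Z_l=\min\big(p/k,\ g\lfloor Y_l/g\rfloor\big),$$
with $Y$ independent of everything else given $Z$.

The sum $S=\sum_lY_l$ is the $k$'th smallest point, so $\Pr[S>\epsilon']=B_k(s,\epsilon')$. The vector $W=Y/S$ is uniform on the simplex and independent of $S$. When $S>\epsilon'$, we have $Z_l\ge\min(p/k,\epsilon'W_l)-g$. Then (4) gives $\mathrm{err}\ge\epsilon'(1-\Lambda)$, where
$$\Lambda=\sum_l(1-\xi_l)W_l+\sum_l(W_l-C/k)_++\frac CT.$$
Since $\Pr[W_l>u]=(1-u)^{k-1}$,
$$\mathbb E[\Lambda\mid S>\epsilon']\le\frac1q+e^{-C}+\frac CT\le\eta^2.$$
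By Markov's inequality, $\Lambda<\eta$ with conditional probability at least $1-\eta$, and in that case $\mathrm{err}>\epsilon$. The learner therefore fails with probability at least $(1-\eta)B_k(s,\epsilon')$, which exceeds $\delta$ by Lemma 4.3. □

### 4.2 Learners with Unrestricted Output

In both constructions so far the winner is always $x_1$, so an unrestricted learner could output a constant function. We now make the winner itself unpredictable.

*Proof of Theorem 4.2.* Let $k=\lceil\gamma^{-15}\rceil$, $K=2k+1$ and $m_0=100k^3$. Call $K$ of the alternatives *special*, and name them $a_{-k},\dots,a_k$. Choose $J=\lfloor(m-K-3)/k\rfloor$ disjoint *blocks* of size $k$ in $\{K+3,\dots,m-1\}$. Then $Jk\ge(1-\gamma/2)d$.

*The target.* For each index $l$ in a block, draw an independent standard Gaussian $\theta_l$. Let $H=\max_l|\theta_l|$ and $\beta_l=H+\theta_l$. Set $\beta_{K+1}=1$ and $\beta_{K+2}=H$, and take $\beta_K$ so large that $\alpha_K\ge2\alpha_{K+1}$. All other gaps are zero. In particular, $\alpha_1=\dots=\alpha_K$.

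*The profiles.* Given $l>K$ and a set $E$ of special alternatives, form a gadget with one voter for each special alternative $a$. This voter ranks $a$ in place $l$ if $a\in E$, and in place $l+1$ otherwise. It ranks the other special alternatives at the top. Under the target, the gadget adds a common amount to all special scores, and a further $\beta_l$ to those in $E$. Using $2L$ gadgets, we can thus add to each special score any integer multiple of $\beta_l$ with coefficient in $[-L,L]$, up to a common amount.

For a block $I$ and $v\in\{-1,1\}^I$, at most $10k^2$ gadgets give each $a_y$, up to a common amount, the score
$$2y\sum_{l\in I}v_l(\beta_l-\beta_{K+2})-y^2\beta_{K+1}=2y\,(v\cdot\theta_I)-y^2.$$
They use $G\le30k^3$ voters. The remaining voters rank the special alternatives in the top $K$ places. The resulting profile $P_{I,v}$ does not depend on $\theta$.

Every special alternative scores at least $(n-G)\alpha_1$. Every other alternative scores at most $(n-G)\alpha_1/2+G\alpha_1$, which is smaller because $n>3G$. The winner is therefore $a_y$, where $y$ is the integer in $[-k,k]$ nearest to $v\cdot\theta_I$.

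*The distribution.* With probability $1-\epsilon'$, return the unanimous profile. Otherwise return an *informative* profile $P_{I,v}$, with $I$ and $v$ uniform.

*The error.* Condition on the number of informative training examples, and suppose that it is below $(1-\gamma)d$. We bound the probability that the output is correct on a fresh profile $P_{I,v}$.

The number of training examples in block $I$ is binomial, with mean at most $(1-\gamma)d/J\le(1-\gamma/2)k$. By Chebyshev's inequality, it exceeds $(1-\gamma/4)k$ with probability at most $16/(\gamma^2k)$.

Suppose it does not. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the orthogonal complement of the sign vectors of those examples. Its rank $r$ is at least $\gamma k/4$. Over the choice of $v$, the variable $\|\Pi v\|^2$ has mean $r$ and variance $2\sum_{i\ne j}\Pi_{ij}^2\le2r$. So $\|\Pi v\|^2\ge\gamma k/8$, except with probability at most $32/(\gamma k)$.

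Now fix the training profiles, the pair $(I,v)$, the learner's coins, and all of $\theta$ except the component $\Pi\theta_I$. These determine the training labels, and hence the prediction. Conditionally, $v\cdot\theta_I$ is Gaussian with variance $\|\Pi v\|^2$. If this variance is at least $\gamma k/8$, then $v\cdot\theta_I$ lies within $1/2$ of the predicted index with probability at most $2/\sqrt{\gamma k}$.

The only other way for the prediction to be correct is that $|v\cdot\theta_I|>k$, which has overall probability at most $1/k$. The probability of a correct prediction is therefore at most
$$\frac{49}{\gamma^2k}+\frac{2}{\sqrt{\gamma k}}\le49\gamma^{13}+2\gamma^7\le\eta^2.$$
By Markov's inequality, with probability at least $1-\eta$ the output is correct on less than an $\eta$-fraction of the pairs $(I,v)$. Its error then exceeds $\epsilon$. Removing the conditioning, the learner fails with probability at least $(1-\eta)B_{(1-\gamma)d}(s,\epsilon')$, which exceeds $\delta$ by Lemma 4.3. □

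## 5 On the Generalized Dimension and Consistent Algorithms

The parameter $m-2$ in the definition of $s^*$ is the generalized dimension of the class. The upper bound below sharpens the linear dependence argument of [12, Lemma 3.6]. The lower bound adapts the profiles of [12, Theorem 3.7].

**Theorem 5.1.** *For all $n\ge3$ and $m\ge3$, $D_G(\mathcal S^n_m)=m-2$.*

*Proof.* Consider a shattered set, and let $x_i,x_j$ be the two alternatives assigned to a profile $P$ in it. Both can win, so $\sigma_i\ne\sigma_j$. By Lemma 3.2, the affine functions $g_P(\beta)=(\sigma_i-\sigma_j)\cdot\beta$ realize every pattern of strict signs on $\Delta$. If there are more than $d$ of them, some nontrivial combination $\sum_P\lambda_Pg_P$ is constant on $\Delta$. A pattern agreeing with the signs of $\lambda$ makes this constant positive, and the opposite pattern makes it negative. Hence $D_G\le d$.

For the lower bound, define $P_l$ for $2\le l\le m-1$ as follows. The first $n-1$ voters vote $x_1\succ\dots\succ x_m$. The last vote begins with
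$$x_m\succ x_{m-1}\succ\dots\succ x_{m-l+2}\succ x_2\succ x_1.$$
Take $\beta_1=1$, and choose each of $\beta_2,\dots,\beta_{m-1}$ freely from $\{n-1,n\}$.

For $j\ge3$, the first $n-1$ voters give $x_2$ a lead of at least $(n-1)^2(j-2)$ over $x_j$. The last voter ranks $x_j$ at most $j-2$ places above $x_2$, and so takes back at most $n(j-2)$. As $(n-1)^2>n$, the alternative $x_j$ loses.

The lead of $x_2$ over $x_1$ is $\beta_l-(n-1)$, and a tie goes to $x_1$. So the winner of $P_l$ is $x_2$ if $\beta_l=n$, and $x_1$ otherwise. These $m-2$ profiles are shattered. □

The algorithm of [12] returns any feasible solution of its linear program. By Lemma 3.2, every consistent scoring rule is such a solution after scaling. We show that the choice of solution matters. Similar losses are known for other classes: a factor $\log(1/\epsilon)$ by Auer and Ortner [1], and a factor logarithmic in the number of labels by Daniely and Shalev-Shwartz [7].

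**Theorem 5.2.** *Let $m\ge4$, $\epsilon\le1/3$ and $L=\lfloor(m-1)/(2\epsilon)\rfloor$. For all sufficiently large $n$, there are a target and a distribution with the following property. Given at most $(L\ln L)/16$ examples, with probability at least $2/3$ some consistent scoring rule has error greater than $\epsilon$.*

*Proof.* Let $k=\lfloor d/2\rfloor$. For $i\le k$, put $y_i=dL^2\beta_{2i-1}$ and $z_i=dL^2\beta_{2i}$. For each $a\in\{0,\dots,L\}^k$, choose a point of $\Delta$ with $(y_i,z_i)=(a_i,a_i^2)$ for all $i$, and call its rule $f^a$. The target is $f^0$. For $1\le t\le L$, the function
$$g_{i,t}=1+2(2ty_i-z_i-t^2)$$
agrees on $\Delta$ with an integer linear form in $\beta$. At the point chosen for $a$, it equals 1 if $t=a_i$, and is at most $-1$ otherwise.

To draw a profile, choose $m-1$ pairs $(i,t)$ independently and uniformly. Let $h_2,\dots,h_m$ be the coefficient vectors of their forms, and let $h_1=0$. Apply Lemma 3.4 with $u_j=mh_j-\sum_{j'}h_{j'}$. Then $f^a$ elects $x_1$ exactly when none of the pairs $(i,a_i)$ was chosen. In particular, the target always elects $x_1$.

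Suppose that for every $i$, some pair $(i,a_i)$ with $a_i\ge1$ is absent from the training set. Then $f^a$ is consistent, and its error is
$$1-(1-1/L)^{m-1}\ge1-e^{-2\epsilon}>\epsilon.$$

Since $m-1\le4k$, the training set involves at most $(kL\ln L)/4$ choices among the $kL$ pairs. Each pair is thus absent with probability at least $L^{-1/2}$. Occupancy numbers are negatively associated [8], so for a fixed $i$ all $L$ pairs are present with probability at most $(1-L^{-1/2})^L\le e^{-\sqrt L}$. As $k\le L/2$, this happens for some $i$ with probability at most $(L/2)e^{-\sqrt L}\le2/e^2<1/3$. □

## 6 Discussion

In the worst case over electorates, learning a scoring rule takes exactly $s^*$ examples. A polynomial-time algorithm achieves this number, so neither randomization nor further computation saves an example. When there are many voters and many alternatives, even giving up the concise representation of the output saves only a vanishing fraction of the examples.

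**Limitations.** The exact equality requires a large electorate. Some condition on $n$ is unavoidable, since with one voter all scoring rules coincide. For fixed $n\ge5$, we have determined the sample complexity only asymptotically, as $m$ and $1/\epsilon$ grow.

**Future work.** It would be interesting to find the leading constant when $n$ and $\epsilon$ are fixed and $m$ grows. We also do not know the exact value of $\bar s^n_m(\epsilon,\delta)$ for a fixed number of alternatives.
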